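# The limits of white noise testing in functional time series under $L^2$ cumulant conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tests for functional white noise, and estimators of the squared $L^2$-distance $M_0^2$ from white noise, when dependence is controlled only by the $L^2$ cumulant condition of Bagchi, Characiejus and Dette. The series is centred and stationary, and the null hypothesis includes uncorrelated but dependent curves. What is possible depends on the Sobolev smoothness $s$ of the spectral density kernel in its spatial arguments. A consistent test of asymptotic level $\alpha<1$ that uses only inner products of the curves exists if and only if $s>1/2$. For arbitrary procedures, with known $s$ and known bounds on the Sobolev norm and on the cumulant sums up to order 16, the minimax rate for detecting $M_0^2$ is $T^{-\min\{5/6,\,4s/(1+2s)\}}$. The minimax rate for estimating it is $T^{-\min\{1/2,\,4s/(1+2s)\}}$. Thus $\sqrt T$-consistent estimation is possible exactly when $s\ge1/6$. Under the cumulant condition alone, no estimator has any rate of convergence.

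## 1 Introduction

Tests for serial correlation are a standard diagnostic tool in time series analysis. The portmanteau test of Box and Pierce (1970) and the spectral test of Hong (1996) were designed for an independent null hypothesis. Uncorrelated but dependent data require a separate analysis [see Romano and Thombs (1996) and Shao (2011)]. For scalar series there is also an optimality theory. Guay et al. (2013) treat alternatives with many small autocorrelations, and Butucea and Zgheib (2016) derive minimax tests for Gaussian Toeplitz models.

For functional data, Horváth et al. (2013) work with norms of empirical autocovariance kernels, while Zhang (2016) and Characiejus and Rice (2020) work in the frequency domain. Extending an idea of Dette et al. (2011), Bagchi et al. (2018), henceforth BCD, estimate the squared distance $M_0^2$ from white noise by sums of products of periodogram kernels. Their Theorem 3.2 (we refer to the arXiv version) states asymptotic normality at rate $\sqrt T$, and leads to a test, confidence intervals and tests of relevant deviations. It has two dependence assumptions. Assumption (i) is a fourth order condition introduced to obtain tightness. Assumption (ii) requires weighted summability of the $L^2$-norms of all cumulant kernels.

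Assumption (ii) is the usual functional version of Brillinger's mixing condition, but it is seldom used alone. Panaretos and Tavakoli (2013) add trace norm conditions. Characiejus and Rice (2020) assume independence under the null hypothesis and trace norm conditions under the alternative. Chang et al. (2026) assume exponential strong mixing and regular sample paths. Summability in a weak norm is known to be insufficient for limit theorems with values in a Hilbert space [see Düker and Zoubouloglou (2024)]. This does not exclude inference on the real number $M_0^2$, and we know of no lower bound that does.

In this paper we determine how far the assumptions and rates of BCD can be improved. Assumption (i) has to be changed in any case: as printed it holds only for the zero process, and its natural correction does not save the theorem (Proposition 3.1). We therefore keep (ii), take the series to be centred, and let $s\ge0$ be the spatial Sobolev smoothness of the spectral density kernel. The case $s=0$ is assumption (ii) alone.

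Our first result concerns tests which, like that of BCD, use only inner products of the curves. For $s\le1/2$, every consistent test of this kind rejects some fixed bounded white noise with probability tending to one along a subsequence. The threshold $1/2$ is sharp. Our second result gives the minimax rates of testing and estimation over bounded subsets of the model, for every $s$. The order $T^{-1/2}$ of BCD is unattainable in both problems if $s<1/6$. For $s>1/6$ it is optimal for estimation and can be improved for testing. The detection rate reaches $T^{-5/6}$ at $s=5/14$ and improves no further.

Several of our tools are borrowed. The exponent $5/6$ and the sparse prior behind it come from signal detection over $\ell^1$-ellipsoids [see Ingster and Suslina (2000) and Baraud (2002)]. Sample splitting for quadratic functionals goes back at least to Bickel and Ritov (1988). Constructions that defeat a given procedure along a subsequence are familiar from Devroye (1982) and Ryabko (2010). The new ingredients are a white noise with small cumulants that imitates a moving average over the whole sample, and a moment bound showing that this example is the worst possible.

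Section 2 fixes the model and Section 3 states the results. The basic example is constructed in Section 4, and Section 5 concludes. The two theorems are proved in Sections 6 and 7.

## 2 Notations and preliminaries

Let $H=L^2([0,1],\mathbb R)$. We identify $H^{\otimes k}$ with $L^2([0,1]^k,\mathbb R)$ and write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of these spaces and their complexifications. An orthonormal basis $\{e_i\}_{i\ge1}$ of $H$ is fixed, and $[d]=\{1,\dots,d\}$. For $I,J\subset\mathbb N$, the orthogonal projection onto the span of $\{e_i\otimes e_l:i\in I,\ l\in J\}$ is denoted by $\Pi_{I,J}$.

A *process* is a centred, strictly stationary sequence $\{X_t\}_{t\in\mathbb Z}$ in $H$ with $\mathbb E\|X_0\|^k<\infty$ for all $k$. We observe $X_0,\dots,X_{T-1}$. With $r_h=\mathbb E[X_h\otimes X_0]$, the distance of BCD is
$$M_0^2=\frac1\pi\sum_{h\ge1}\|r_h\|^2 ,$$
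and the process is a *white noise* if $M_0^2=0$.

For $t\in\mathbb Z^{k-1}$ let $\operatorname{diam}(t)$ be the diameter of $\{t_1,\dots,t_{k-1},0\}$. Define
$$\Gamma_k=\sum_{t\in\mathbb Z^{k-1}}(1+\operatorname{diam}(t))\,\|\operatorname{cum}(X_{t_1},\dots,X_{t_{k-1}},X_0)\|,\qquad k\ge2, \tag{2.1}$$
$$N_s=\sum_{h\in\mathbb Z}\sum_{i,l\ge1}\max(i,l)^{2s}\langle r_h,e_i\otimes e_l\rangle^2,\qquad s\ge0. \tag{2.2}$$
Assumption (ii) of BCD says that every $\Gamma_k$ is finite. For the trigonometric basis, $N_s$ is equivalent to the squared periodic Sobolev norm of order $s$ of the spectral density kernel, integrated over all frequencies. We use the classes
$$\mathcal P_s=\{X:\ N_s<\infty,\ \Gamma_k<\infty\text{ for all }k\ge2\},$$
$$\mathcal P_s(R)=\{X\in\mathcal P_s:\ N_s\le R,\ \Gamma_k\le R\text{ for }2\le k\le16\}.$$
Since $N_0\le\Gamma_2^2$, the class $\mathcal P_0$ is described by assumption (ii) alone.

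A test is a statistic $\phi_T$ with values in $[0,1]$. A statistic is *basis-free* if it is a measurable function of the Gram matrix $(\langle X_t,X_u\rangle)_{0\le t,u<T}$. Examples are statistics built from $L^2$-norms and inner products of empirical autocovariance or periodogram kernels, and the block bootstrap tests based on them.

## 3 White noise testing

We consider the hypotheses $H_0:M_0^2=0$ and $H_a:M_0^2>0$. Put $\omega_k=2\pi k/T$ and $\widetilde X_k=(2\pi T)^{-1/2}\sum_{t=0}^{T-1}X_te^{-\mathrm i\omega_kt}$. The estimator of BCD is the basis-free statistic
$$\widehat{M_T^2}=\frac{4\pi}T\sum_{k=2}^{\lfloor T/2\rfloor}|\langle\widetilde X_k,\widetilde X_{k-1}\rangle|^2-2\pi\Big\|\frac2T\sum_{k=1}^{\lfloor T/2\rfloor}\operatorname{Re}\big(\widetilde X_k\otimes\overline{\widetilde X_k}\big)\Big\|^2, \tag{3.1}$$
and their assumption (i) reads
$$\int_0^1\!\!\int_0^1\sum_{t_1,t_2,t_3\in\mathbb Z}\big|\mathbb E[X_{t_1}(\tau)X_{t_2}(\sigma)X_{t_3}(\tau)X_0(\sigma)]\big|\,d\tau\,d\sigma<\infty. \tag{3.2}$$
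One might suspect that a cumulant was intended in place of the moment. Every Gaussian process satisfies that version. The next result deals with both readings.

**Proposition 3.1.**

*(a) Condition (3.2) implies $X_0=0$ almost surely.*

*(b) There are a Gaussian process with $\|r_h\|\le2^{-|h|}$ for all $h$ and a constant $c>0$ such that $\mathbb P(\widehat{M_T^2}\ge c\sqrt T)\to1$.*

*Proof.* (a) The terms with $t_1=t_3$ and $t_2=0$ show that $A=\sum_t\mathbb E[\|X_t\|^2\|X_0\|^2]$ is finite. For every $n$ we then have $(\mathbb E\|X_0\|^2)^2\le\mathbb E(n^{-1}\sum_{t=1}^n\|X_t\|^2)^2\le A/n$.

(b) Let $\gamma(h)=(1+|h|)^{-1/4}$ and $c_L=L\{\gamma(L-1)-2\gamma(L)+\gamma(L+1)\}>0$ for $L\ge1$. Summation by parts gives Pólya's representation $\gamma(h)=\sum_{L>|h|}c_L(1-|h|/L)$. In particular $\sum_Lc_L=1$. Take disjoint sets $J_L\subset\mathbb N$ of size $4^L$ and independent standard normal variables $\varepsilon_{i,t}$, and put
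$$X_t=\sum_{L\ge1}\Big(\frac{c_L}{L4^L}\Big)^{1/2}\sum_{i\in J_L}\sum_{u=0}^{L-1}\varepsilon_{i,t-u}\,e_i .$$
Then $\|r_h\|^2\le\sum_{L>|h|}4^{-L}\le4^{-|h|}$, whereas $\mathbb E\langle X_h,X_0\rangle=\gamma(h)$.

Fix $k\ge2$ and let $\xi=\langle\widetilde X_k,\widetilde X_{k-1}\rangle$. By Gaussianity,
$$|\operatorname{Cov}(\langle X_t,X_u\rangle,\langle X_{t'},X_{u'}\rangle)|\le\|r_{t-t'}\|\|r_{u-u'}\|+\|r_{t-u'}\|\|r_{u-t'}\|,$$
so $\operatorname{Var}\xi=O(1)$. Since $T^{1/4}\gamma(\lfloor Tx\rfloor-\lfloor Ty\rfloor)\le|x-y|^{-1/4}$, dominated convergence gives
$$T^{-3/4}\,\mathbb E\xi\to\frac1{2\pi}\int_0^1\!\!\int_0^1\frac{e^{-2\pi\mathrm ikx+2\pi\mathrm i(k-1)y}}{|x-y|^{1/4}}\,dx\,dy=\frac{b_{k-1}-b_k}{2\pi^2},$$
where $b_k=\int_0^1z^{-1/4}\sin(2\pi kz)\,dz$. As $b_1>0$ and $b_k\to0$, this limit is nonzero for some $k\ge2$. The first term of (3.1) is therefore at least a positive multiple of $\sqrt T$ with probability tending to one. By Parseval's identity, the norm in the second term is at most $(\pi T)^{-1}\sum_t\|X_t\|^2=O_{\mathbb P}(1)$. ∎

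No other basis-free statistic, and no other choice of critical values, can avoid an additional assumption. Call a process *elementary* if it is bounded, is $m$-dependent for some $m$, and takes values in the span of finitely many $e_i$. Elementary processes belong to every $\mathcal P_s$.

**Theorem 3.1.**

*(a) Let $\phi_T$ be basis-free tests such that $\mathbb E\phi_T\to1$ for every elementary process with $M_0^2>0$. Then there is a white noise $X\in\mathcal P_{1/2}$ with $\|X_t\|\le1$ and*
$$\limsup_{T\to\infty}\mathbb E\phi_T=1 .$$
*Given any $G:\mathbb N_0\to[0,\infty)$, one can choose $X$ so that all sums (2.1) are also finite with the weight $G(\operatorname{diam}(t))$.*

*(b) There are basis-free tests with $\mathbb E\phi_T\to\mathbf 1\{M_0^2>0\}$ for every process in $\bigcup_{s>1/2}\mathcal P_s$.*

*(c) There are tests, depending on the basis $\{e_i\}$, with $\mathbb E\phi_T\to\mathbf 1\{M_0^2>0\}$ for every process in $\mathcal P_0$.*

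**Remark 3.1.** By part (a), no basis-free estimator has error $O_{\mathbb P}(b_T)$ for every process in $\mathcal P_{1/2}$, however slowly $b_T\to0$. Otherwise one could reject whenever the estimator exceeds $\sqrt{b_T}$.

We now turn to arbitrary procedures. Put
$$\beta_T=T^{-4s/(1+2s)},\qquad\rho_T=\max\{T^{-5/6},\beta_T\},$$
and define the minimax testing error
$$\mathcal E_T(\delta)=\inf_{\phi_T}\Big\{\sup_{X\in\mathcal P_s(R),\,M_0^2=0}\mathbb E\phi_T+\sup_{X\in\mathcal P_s(R),\,M_0^2\ge\delta}\mathbb E(1-\phi_T)\Big\},$$
where a supremum over the empty set is zero.

**Theorem 3.2.** *Let $s\ge0$ and $R>0$.*

*(a) For every $\alpha\in(0,1)$ there are $c,C>0$ such that, for all large $T$,*
$$\mathcal E_T(c\rho_T)\ge1-\alpha\qquad\text{and}\qquad\mathcal E_T(C\rho_T)\le\alpha .$$

*(b) With the infimum taken over all estimators, as $T\to\infty$,*
$$\inf_{\widehat\theta_T}\ \sup_{X\in\mathcal P_s(R)}\mathbb E|\widehat\theta_T-M_0^2|\asymp\max\{T^{-1/2},\beta_T\}.$$

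*(c) For any estimators $\widehat\theta_T$ and any positive sequence $b_T=o(\beta_T)$, there is a single bounded process in $\mathcal P_s$ with $\limsup_{T\to\infty}\mathbb P(|\widehat\theta_T-M_0^2|>b_T)\ge1/4$.*

The rates for $M_0^2$ fall into three regimes.

| Smoothness | Detection | Estimation |
|---|---|---|
| $0\le s\le1/6$ | $T^{-4s/(1+2s)}$ | $T^{-4s/(1+2s)}$ |
| $1/6\le s\le5/14$ | $T^{-4s/(1+2s)}$ | $T^{-1/2}$ |
| $s\ge5/14$ | $T^{-5/6}$ | $T^{-1/2}$ |

The optimal procedures multiply estimates from distant parts of the sample. Let
$$n=\lfloor T/8\rfloor,\quad p=\lfloor T^{1/2}\rfloor,\quad p_*=\lfloor T^{1/3}\rfloor,\quad D=\max\{T,\lceil T^{2/(1+2s)}\rceil\},\quad F=[D]\setminus[T].$$
For $b=1,\dots,4$ and $1\le h\le p$, define the *segments* $B_b=\{2(b-1)n,\dots,(2b-1)n-1\}$ and the estimates
$$\hat r_h^{\,b}=\frac1n\sum_{t\in B_b}X_{t+h}\otimes X_t .$$
Write $U(q,I,J)=\sum_{h=1}^q\langle\Pi_{I,J}\hat r_h^1,\Pi_{I,J}\hat r_h^2\rangle$. The estimator is $\pi^{-1}U(p,[D],[D])$. The test uses
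$$U=U(p_*,[T],[T])+U(p,F,[D])+U(p,[T],F), \tag{3.3}$$
$$V=\sum_{p_*<h\le p}h^{-2}\langle\Pi\hat r_h^1,\Pi\hat r_h^2\rangle\langle\Pi\hat r_h^3,\Pi\hat r_h^4\rangle,\qquad\Pi=\Pi_{[T],[T]}. \tag{3.4}$$
For a large constant $\Lambda$, it rejects if
$$U>\Lambda\rho_T\quad\text{or}\quad V>\Lambda\rho_T^3. \tag{3.5}$$
The statistic $V$ detects correlation that is concentrated at a few long lags.

**Remark 3.2.**

(a) Part (c) of Theorem 3.2 is pointwise, like the theorem of BCD. With $s=0$ it shows that no estimator can satisfy their conclusion under assumption (ii) alone, even with a slower normalization.

(b) For $5/14\le s\le1/2$, the test (3.5) attains the rate $T^{-5/6}$, although no consistent basis-free test has an asymptotic level below one on $\mathcal P_s$.

(c) The order 16 in $\mathcal P_s(R)$ is what our upper bound uses. In the lower bounds, $\Gamma_k$ and $\mathbb E\|X_0\|^k$ are bounded uniformly in $T$ for every $k$.

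(d) The lower bounds $T^{-5/6}$ and $T^{-1/2}$ come from Gaussian processes in the span of $e_1$. They therefore persist if the $L^2$-norms in (2.1) are replaced by trace norms.

## 4 Finite sample properties of a white noise example

The negative results rest on a moving average whose two directions are random and change only rarely. Fix integers $D\ge1$ and $L\ge2$, and a number $\eta\in(0,1]$. Here $D$ is a free parameter. Take four mutually independent i.i.d. sequences:

- $\varepsilon_t$ is symmetric on $\{-1,0,1\}$, with $\mathbb P(\varepsilon_t\ne0)=\eta$;
- $v_t^*=D^{-1/2}\sum_{D<i\le2D}\pm e_i$, with independent fair signs;
- $w_t^*=D^{-1/2}\sum_{2D<i\le3D}\pm e_i$, with independent fair signs;
- $\zeta_t$ is uniform on $[0,1]$.

Let $\mu(t)$ be the index $u\in(t-L,t]$ at which $\zeta_u$ is largest, a selection rule familiar from document fingerprinting [see Schleimer et al. (2003)]. Put $v_t=v^*_{\mu(t)}$ and $w_t=w^*_{\mu(t)}$. We compare the processes
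$$Z_t=\varepsilon_tv_t+\varepsilon_{t-1}w_t\qquad\text{and}\qquad Y_t^{v,w}=\varepsilon_tv+\varepsilon_{t-1}w,$$
where $v,w$ are fixed orthonormal vectors. Both have norm at most $\sqrt2$.

**Proposition 4.1.** *There are constants $c_k$, depending only on $k$, such that the following hold.*

*(a) $Z$ is an elementary white noise with $N_s(Z)\le2\cdot9^sD^{2s-1}$.*

*(b) The $k$-th order cumulants of $Z$ vanish if $\operatorname{diam}(t)\ge kL$, and $\Gamma_k(Z)\le c_k(L^2/D)^{k/4}$.*

*(c) For every possible value $(v,w)$ of $(v_0,w_0)$, the process $Y^{v,w}$ has $M_0^2=\eta^2/\pi$, $\Gamma_k\le c_k$ and $N_s\le4\cdot9^sD^{2s}$.*

*(d) For every $T$, with probability at least $1-2T/L$ we have $Z_t=Y_t^{v_0,w_0}$ for all $0\le t<T$.*

*Proof.* (a) The variable $Z_t$ depends only on the i.i.d. variables with indices in $(t-L,t]$, so $Z$ is elementary. Clearly $r_h=0$ for $h\ge2$. Also $r_1=\eta\,\mathbb E[w_1\otimes v_0]=0$, since changing the signs of all $w_t^*$ preserves the law. Finally $r_0=\eta D^{-1}\sum_{D<i\le3D}e_i\otimes e_i$, which gives the bound on $N_s$.

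(b) If $\operatorname{diam}(t)\ge kL$, the time points split into two groups at distance at least $L$. These groups are independent, so the cumulant vanishes.

Otherwise put $t_k=0$ and expand the cumulant into $2^k$ terms
$$\operatorname{cum}(\varepsilon_{t_1-\delta_1}z_1,\dots,\varepsilon_{t_k-\delta_k}z_k),\qquad\delta\in\{0,1\}^k, \tag{4.1}$$
where $z_i=v_{t_i}$ if $\delta_i=0$ and $z_i=w_{t_i}$ if $\delta_i=1$. By symmetry of each $\varepsilon_u$, the term vanishes unless every value among the $t_i-\delta_i$ occurs an even number of times. There are then at most $k/2$ distinct values, and one of them is $-\delta_k$. Hence $O(L^{k/2-1})$ vectors $t$ contribute, each with weight $O(L)$. Here and below the implied constants depend only on $k$.

For nonempty $B\subset[k]$, let $(z_i')$ be an independent copy of $(z_i)$. Each $\langle z_i,z_i'\rangle$ is distributed as the mean of $D$ independent signs. The inequalities of Hölder and Khintchine give
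$$\Big\|\mathbb E\bigotimes_{i\in B}z_i\Big\|^2=\mathbb E\prod_{i\in B}\langle z_i,z_i'\rangle=O(D^{-|B|/2}).$$
The factors $\varepsilon_u$ are independent of the $z_i$ and bounded by one. Expressing (4.1) through moments therefore shows that its norm is $O(D^{-k/4})$. This proves (b).

(c) The process is bounded and $1$-dependent, with $r_0=\eta(v\otimes v+w\otimes w)$ and $r_1=\eta\,w\otimes v$. The claims follow directly.

(d) We may assume $L>2T$. The windows $(t-L,t]$, $0\le t<T$, have a union of $L+T-1$ points and an intersection of $L-T+1$ points. If the largest $\zeta_u$ over the union lies in the intersection, then $\mu(0)=\dots=\mu(T-1)$. This fails with probability at most $2T/L$. ∎

**Remark 4.1.** Take $\eta=1$ and $D=L^2$, and multiply both processes by a small $\sigma=\sigma(R)$, so that they lie in $\mathcal P_0(R)$. Letting $L\to\infty$ in (d) gives $\mathcal E_T(\sigma^4/\pi)=1$ for $s=0$ and *every* $T$. Over this class, no sample size allows a test to beat guessing, even at a fixed distance from white noise.

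## 5 Conclusions

The $L^2$ cumulant condition alone does not support inference on the distance from functional white noise at any rate. With one sixth of a spatial derivative the rate $\sqrt T$ becomes attainable, and with $5/14$ of a derivative the detection rate is the same as for scalar series. Consistent basis-free tests need more than half a derivative to keep their level.

The procedures of Section 3 serve to show that the lower bounds are sharp. They use the zero mean and the value of $s$, and the critical values depend on $R$. We have not studied sharp constants, adaptation to $s$, or the optimal rates of basis-free procedures for $s>1/2$.

## 6 Proofs of Theorems 3.1 and 3.2

We shall twice form a uniformly convergent series of independent bounded processes supported on disjoint sets of basis vectors. The cumulants of such a series are the sums of the cumulants of its terms. Hence $\Gamma_k$ is subadditive, while $N_s$ and $M_0^2$ are additive.

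### 6.1 Proof of Theorem 3.1

*Part (a).* We construct independent processes $Z^j$ as in Section 4, with parameters $(D_j,L_j,\eta_j)$, together with sample sizes $T_j$. Put $T_0=D_0=1$, and suppose that everything has been chosen for indices below $j$. Set $\eta_j=2^{-j}/(T_{j-1}+1)$ and
$$A^j=\sum_{i<j}2^{-i}Z^i+2^{-j}Y^{v,w}.$$
Here $Y^{v,w}$ has parameter $\eta_j$ and is independent of the $Z^i$. The vectors $v,w$ are orthonormal and orthogonal to $e_1,\dots,e_{3D_{j-1}}$.

The Gram matrix of $A^j$ does not depend on the choice of such $v,w$. If we take two basis vectors, $A^j$ is elementary and has $M_0^2>0$. So there is a $T_j>T_{j-1}$ with $\mathbb E\phi_{T_j}(A^j)\ge1-2^{-j}$.

Next put $L_j=2^{j+1}T_j$. By Proposition 4.1(b), we can choose $D_j\ge3D_{j-1}$ so large that the sums (2.1) for $Z^j$, with weight $1+\operatorname{diam}(t)+G(\operatorname{diam}(t))$, are at most one for $2\le k\le j$. This completes step $j$.

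Let $X=\sum_{j\ge1}2^{-j}Z^j$. It is a white noise with $\|X_t\|^2\le2\sum_j4^{-j}<1$ and $N_{1/2}\le6\sum_j16^{-j}$. For each $k$ its weighted cumulant sum is finite, because the terms with $j\ge k$ contribute at most $\sum_j2^{-jk}$ and the others are elementary.

Consider the times $0\le t<T_j$. All $Z^i$ with $i>j$ vanish there, except on an event of probability at most $\sum_{i>j}(T_j+1)\eta_i\le2^{-j}$. By Proposition 4.1(d), the directions of $Z^j$ are constant there, except on an event of probability at most $2^{-j}$. Outside these two events, $X$ has the same Gram matrix as $A^j$, provided that $Y^{v,w}$ is built from the sequence $\varepsilon$ of $Z^j$. Hence $\mathbb E\phi_{T_j}(X)\ge1-3\cdot2^{-j}$.

*Parts (b) and (c).* For $1\le h\le\log T$ let $\hat r_h=(T-h)^{-1}\sum_{t=0}^{T-h-1}X_{t+h}\otimes X_t$. Put $d=\lfloor\sqrt T\rfloor$ and $\Pi=\Pi_{[d],[d]}$. The covariance operator of $\Pi\hat r_h$ has rank at most $d^2$. Expanding fourth moments in cumulants shows that its Hilbert–Schmidt norm is at most $(2\Gamma_2^2+\Gamma_4)/(T-h)$. Its trace is at most $d$ times this bound, so that
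$$\mathbb E\|\Pi(\hat r_h-r_h)\|=O(T^{-1/4})$$
uniformly in $h$. Markov's inequality gives $\mathbb P(\max_h\|\Pi(\hat r_h-r_h)\|>1/\log T)\to0$. Since $\Pi r_h\to r_h$ for each $h$, the test that rejects if $\max_h\|\Pi\hat r_h\|>1/\log T$ proves (c).

If $s>1/2$, the Cauchy–Schwarz inequality gives $\sum_{i>d}\mathbb E\langle X_0,e_i\rangle^2\le(N_s\sum_{i>d}i^{-2s})^{1/2}$. Consequently,
$$\mathbb E\|(\mathrm{Id}-\Pi)(X_h\otimes X_0)\|\le2\Big(\mathbb E\|X_0\|^2\sum_{i>d}\mathbb E\langle X_0,e_i\rangle^2\Big)^{1/2}=O(d^{(1-2s)/4}).$$
Thus $\mathbb E\|\hat r_h-r_h\|$ decays as a power of $T$, uniformly in $h$. The basis-free test that rejects if $\max_h\|\hat r_h\|>1/\log T$ proves (b). ∎

### 6.2 The lower bounds in Theorem 3.2

We use Le Cam's method. If a null law is within total variation distance $\alpha$ of a mixture of alternatives, the two maximal error probabilities of any test sum to at least $1-\alpha$. By thresholding, the same comparison bounds the risk of any estimator.

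*The rate $\beta_T$.* Take $\eta=1$, $L=\lceil2T/\alpha\rceil$, $D=\lceil L^{2/(1+2s)}\rceil$ and $a=\sigma D^{-s/2}$. By Proposition 4.1, the process $aZ$ and all the processes $aY^{v,w}$ in part (c) satisfy
$$\Gamma_k\le c_k\sigma^k,\qquad N_s\le4\cdot9^s\sigma^4. \tag{6.1}$$
They lie in $\mathcal P_s(R)$ if $\sigma$ is small. The first is a white noise, and the others have $M_0^2=\sigma^4D^{-2s}/\pi\ge c\beta_T$.

The pair $(v_0,w_0)$ is independent of $\varepsilon$. By Proposition 4.1(d), the law of a sample from $aZ$ is therefore within distance $\alpha$ of a mixture of the laws of $aY^{v,w}$. This gives the term $\beta_T$ in parts (a) and (b).

*The rate $T^{-5/6}$.* Let $k=\lfloor T^{1/6}\rfloor$ and $b=\delta T^{-1/2}$, where $0<\delta\le1/4$. Split $[k^2]$ into $k$ groups of $k$ lags. Independently in each group, choose one lag uniformly and give it a fair sign. This defines a random vector $\xi\in\{-1,0,1\}^{k^2}$.

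Consider the scalar Gaussian series with variance one, autocovariances $b\xi_h$ for $1\le h\le k^2$, and no correlation at larger lags. It exists because $2kb\le1/2$. Placed along $e_1$, it has $\Gamma_2\le1+4k^3b\le2$ and $N_s=1+2kb^2\le2$. After multiplication by a small $\sigma$, it lies in $\mathcal P_s(R)$ and has $M_0^2=\sigma^4kb^2/\pi\ge cT^{-5/6}$. We compare it with the white noise given by $\xi=0$.

Before scaling, the covariance matrix of the sample is $\mathrm{Id}+A$, where $\|A\|_{\rm op}\le2kb\le1/2$ and $\|A\|_F^2\le2Tkb^2$. Let $A'$ correspond to an independent copy $\xi'$. Gaussian integration shows that the $\chi^2$-divergence of the mixture from the null law satisfies
$$1+\chi^2=\mathbb E\det(\mathrm{Id}-AA')^{-1/2}\le\mathbb E\exp\big\{\tfrac12\operatorname{tr}(AA')+\tfrac12\|AA'\|_F^2\big\}.$$
The inequality follows from the logarithmic series and the bound $|\operatorname{tr}Q^m|\le\|Q\|_F^2\|Q\|_{\rm op}^{m-2}$ for $m\ge2$.

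We have $\frac12\|AA'\|_F^2\le4Tk^3b^4\le4\delta^4$ and $\frac12\operatorname{tr}(AA')=b^2\sum_h(T-h)\xi_h\xi_h'$. In each group the two chosen lags agree with probability $1/k$. Therefore
$$1+\chi^2\le e^{4\delta^4}\Big(1+\frac{\cosh(\delta^2)-1}k\Big)^k\le e^{5\delta^4}.$$
For small $\delta$ the total variation distance is at most $\alpha$.

*The rate $T^{-1/2}$.* Take a Gaussian moving average $X$ of order one along $e_1$, with $M_0^2>0$ and $\sqrt2X\in\mathcal P_s(R)$. Compare it with $(1+x)^{1/2}X$, where $x=T^{-1/2}$. The two values of $M_0^2$ differ by at least $2xM_0^2(X)$. The Kullback–Leibler divergence is $T\{x-\log(1+x)\}/2\le1/4$. Pinsker's inequality completes the lower bound in part (b).

*Part (c).* Put $\eta_j=1$, $L_j=4T_j$, $D_j=\lceil L_j^{2/(1+2s)}\rceil$ and $a_j=2^{-j}D_j^{-s/2}$. Since $b_T=o(\beta_T)$, we can let $T_j$ increase so fast that $D_{j+1}\ge3D_j$ and $2\pi b_{T_j}<a_j^4$.

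We define a prior on processes $X=\sum_ja_jX^j$ with independent components. Independently for each $j$, with probability $1/2$ let $X^j$ be the process $Z$ with parameters $(D_j,L_j,1)$. Otherwise let it be $Y^{v,w}$, with $(v,w)$ drawn from the law of the corresponding $(v_0,w_0)$. By (6.1) with $\sigma=2^{-j}$, every process obtained in this way belongs to $\mathcal P_s$, and it is bounded.

Condition on the choices at all indices other than $j$. The two options at index $j$ give laws for a sample of size $T_j$ that are within total variation distance $1/2$. Their values of $M_0^2$ differ by $a_j^4/\pi>2b_{T_j}$. The prior mean of $\mathbb P(|\widehat\theta_{T_j}-M_0^2|>b_{T_j})$ is therefore at least $1/4$. By the reverse Fatou lemma, the same holds for the prior mean of its upper limit as $j\to\infty$. Some process thus has the required property.

### 6.3 The upper bounds in Theorem 3.2

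From now on $X\in\mathcal P_s(R)$, the notation is that of Section 3, and $C$ depends only on $s$ and $R$. We take $T$ so large that $p\le n/2$.

Let $m\in\{2,4\}$, $I,J\subset[d]$, $\Pi=\Pi_{I,J}$ and $x_h=\|\Pi r_h\|$. For weights $a_h\ge0$ consider
$$W=\sum_{h=1}^pa_h\prod_{l=1}^{m/2}\langle\Pi\hat r_h^{2l-1},\Pi\hat r_h^{2l}\rangle=\sum_{S\subset[m]}W_S .$$
The term $W_S$ arises by replacing $\hat r_h^{\,b}$ with $\hat r_h^{\,b}-r_h$ for $b\in S$, and with $r_h$ for $b\notin S$. In particular $W_\emptyset=\sum_ha_hx_h^m$. The following bound is proved in Section 7.

**Lemma 6.1.** *Let $j=|S|\ge1$, $y_h=a_hx_h^{m-j}$ (with $0^0=1$) and $\nu=\max\{T^{-1/2},d^{1/2}/T\}$. Then*
$$\mathbb EW_S^2\le CT^{-j}\sum_hy_h^2+C\,\mathbf 1\{j\ge2\}\,\nu^{2j}\max_hy_h^2. \tag{6.2}$$
*If $j=m=2$, $a_h\le1$, and $I$ or $J$ is disjoint from $[T]$, the first term can be replaced by $CT^{-2}(1+pT^{-2s})$.*

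For $d=T$ we have $\nu^2=T^{-1}$, and for $d=D$ we have $\nu^2\le T^{-1}+2\beta_T$. Moreover, (2.1) and (2.2) imply
$$0\le\pi M_0^2-\sum_{h=1}^p\|\Pi_{[D],[D]}r_h\|^2\le R^2/T+R\beta_T. \tag{6.3}$$

*Estimation.* Apply Lemma 6.1 with $m=2$, $a_h=1$ and $I=J=[D]$. Together with (6.3), this yields
$$\mathbb E\big(U(p,[D],[D])-\pi M_0^2\big)^2\le C(T^{-1}+pT^{-2}+\beta_T^2)\le C(T^{-1}+\beta_T^2),$$
which completes part (b).

*Testing.* Let $\theta$ and $\tau$ be the values of (3.3) and (3.4) when every $\hat r_h^{\,b}$ is replaced by $r_h$. Apply Lemma 6.1 to the three terms of $U$, using its last assertion for the two that involve $F$. We obtain
$$\mathbb E(U-\theta)^2\le C\big(\theta/T+p_*T^{-2}+T^{-3/2-2s}+\beta_T^2\big)\le C(\theta\rho_T+\rho_T^2). \tag{6.4}$$
Here we used $3/4+s\ge4s/(1+2s)$, which holds because $2s^2-3s/2+3/4>0$.

For $V$, take $m=4$, $I=J=[T]$ and $a_h=h^{-2}\mathbf 1\{h>p_*\}$. In the next displays all sums run over $p_*<h\le p$. As $\nu^2=T^{-1}$, the first term of (6.2) dominates. Hölder's inequality gives, for $1\le j\le4$,
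$$T^{-j}\sum h^{-4}x_h^{8-2j}\le\Big(\sum h^{-4}x_h^8\Big)^{1-j/4}\Big(T^{-4}\sum h^{-4}\Big)^{j/4}\le C\tau^{2-j/2}(T^{-5/2})^{j/2}.$$
Since $T^{-5/2}\le\rho_T^3$, it follows that
$$\mathbb E(V-\tau)^2\le C(\tau^{3/2}\rho_T^{3/2}+\rho_T^6). \tag{6.5}$$
A second application of Hölder's inequality gives $\sum x_h^2\le(\sum hx_h)^{2/3}\tau^{1/3}\le R^{2/3}\tau^{1/3}$. The left side is exactly the part of the sum in (6.3) that is missing from $\theta$. Hence
$$\pi M_0^2\le\theta+R^{2/3}\tau^{1/3}+C\rho_T. \tag{6.6}$$

Let $\Lambda\ge1$. Under $H_0$ we have $\theta=\tau=0$, so the test (3.5) rejects with probability at most $C\Lambda^{-2}$. If $M_0^2/\rho_T$ exceeds a sufficiently large constant depending on $\Lambda$, then (6.6) forces $\theta\ge2\Lambda\rho_T$ or $\tau\ge2\Lambda\rho_T^3$. Acceptance then requires $|U-\theta|\ge\theta/2$ or $|V-\tau|\ge\tau/2$, respectively. By (6.4), (6.5) and Markov's inequality, this has probability at most $C\Lambda^{-1/2}$. A large $\Lambda$ completes part (a). ∎

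## 7 More technical details

This section contains the proof of Lemma 6.1.

### 7.1 Expansion in cumulants

Expand $W_S^2$ as $n^{-2j}$ times a sum over two lags $h,h'$ and over times $t_b,t_b'\in B_b$, $b\in S$. The observations in a summand form a table with $2j$ rows. Segment $b\in S$ contributes the two rows
$$(X_{t_b+h},\,X_{t_b})\qquad\text{and}\qquad(X_{t_b'+h'},\,X_{t_b'}).$$
In coordinates, each row enters through the centred product of its two entries.

The expectation of a product is the sum, over all partitions of its factors into cells, of the products of the joint cumulants of the cells [see Brillinger (2001), Section 2.3]. Cells of size one contribute zero. By inclusion–exclusion, centring the rows removes exactly those partitions in which some cell equals a row. We call the remaining partitions *admissible*. Their number is bounded, and each cell has at most 16 entries.

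Fix an admissible partition. Its summand is a full contraction of the projected cumulant tensors with $m-j$ copies each of $\Pi r_h$ and $\Pi r_{h'}$. Every coordinate index occurs twice. Call an index a *loop* if both occurrences lie in the same cell.

Summing over a loop increases the $L^2$-norm of a tensor by a factor of at most $\sqrt d$. Contracting two different tensors over all their common indices gives a tensor whose norm is at most the product of their norms. Both facts follow from the Cauchy–Schwarz inequality. If there are $\ell$ loops, the summand is thus bounded in absolute value by
$$y_hy_{h'}\,d^{\ell/2}\prod_{\text{cells}}\|\text{projected cumulant of the cell}\|. \tag{7.1}$$

Call a cell *long* if it has entries from different segments, and *short* otherwise. The inner products in $W$ pair different segments, so only long cells contain loops. The times in a long cell have diameter greater than $n/2$. By (2.1), summing the cumulant norm of a cell over its internal time differences gives at most $R$ for a short cell and at most $2R/n$ for a long cell.

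Join two rows if some cell meets both. For a connected component $K$, let $q_K$, $\lambda_K$ and $\ell_K$ be its numbers of rows, long cells and loops. Note that $\sum_Kq_K=2j$ and $\ell_K\le q_K$.

Given $h$ and $h'$, all times are determined by the differences within the cells and by one time in each component. The latter has $n$ possible values. Thus $n^{-2j}$ times the sum of (7.1) over all times is at most
$$Cy_hy_{h'}\prod_K\Phi_K,\qquad\Phi_K=d^{\ell_K/2}\,T^{1-q_K-\lambda_K}. \tag{7.2}$$

An admissible partition has no component consisting of a single row. If $\lambda_K=0$, then $K$ therefore consists of the two rows of one segment, and $\Phi_K=T^{-1}\le\nu^{q_K}$. If $\lambda_K\ge1$, then
$$\Phi_K\le\nu^{q_K}T^{1-\lambda_K}. \tag{7.3}$$
In particular, $\prod_K\Phi_K\le\nu^{2j}$ always holds. It remains to sum over the lags.

### 7.2 Partitions with a long cell

These partitions occur only if $j\ge2$. We show that each contributes at most $C\nu^{2j}\max_hy_h^2$.

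*Case I: some $\lambda_K\ge2$.* By (7.3), $\prod_K\Phi_K\le\nu^{2j}/T$. There are only $p^2\le T$ pairs of lags, so the claim follows.

*Case II: all $\lambda_K\le1$, and some segment has all four entries in long cells.* The two entries of a row belong to the same component, which has at most one long cell. Each of the two rows of this segment is therefore contained in a single cell. The differences within cells now determine $h$ and $h'$ as well. After bounding $y_hy_{h'}$ by $\max_hy_h^2$, the counting argument for (7.2) covers the sum over times and lags together. The claim follows.

*Case III: all $\lambda_K\le1$, and every segment contains a short cell.* By admissibility, a short cell meets both rows of its segment. Take a component $K$ with $\lambda_K=1$. It consists of both rows of $q_K/2\ge2$ segments. Each of these segments has at most two entries in the long cell, so $\ell_K\le q_K/2$. Moreover,
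$$d^{1/4}/T=(d^{1/2}/T)^{1/2}\,(T^{-1/2})^{1/2}\,T^{-1/4}\le\nu T^{-1/4}.$$
Since $q_K\ge4$, we get $\Phi_K\le(d^{1/4}/T)^{q_K}\le\nu^{q_K}/T$. We conclude as in Case I.

### 7.3 Partitions without long cells

There are now no loops, and the bound (7.1) factorizes over the segments. Each segment has three admissible partitions. The total contribution is at most
$$n^{-j}\sum_{h,h'=1}^py_hy_{h'}\{\psi(h-h')+g(h,h')\}^j, \tag{7.4}$$
where
$$\psi(z)=\sum_{u\in\mathbb Z}\|\Pi_{I,I}r_{u+z}\|\,\|\Pi_{J,J}r_u\|,$$
$$g(h,h')=\sum_{u\in\mathbb Z}\big\{\|r_{u+h}\|\,\|r_{u-h'}\|+\|\operatorname{cum}(X_{u+h},X_u,X_{h'},X_0)\|\big\}.$$
We have $\sum_z\psi(z)\le R^2$ and
$$\sum_{h,h'\ge1}g(h,h')\le\sum_{u,u'}|u-u'|\,\|r_u\|\,\|r_{u'}\|+\Gamma_4\le R^2+R.$$
The matrix with entries $\{\psi(h-h')+g(h,h')\}^j$ thus has bounded row and column sums. Using $2y_hy_{h'}\le y_h^2+y_{h'}^2$, we see that (7.4) is at most $CT^{-j}\sum_hy_h^2$. This proves (6.2).

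Finally, let $j=m=2$ and $a_h\le1$. Then (7.4) is at most $CT^{-2}\{1+p\sum_z\psi(z)^2\}$. If $I$ is disjoint from $[T]$, then (2.2) gives $\sum_u\|\Pi_{I,I}r_u\|^2\le RT^{-2s}$. Young's convolution inequality yields $\sum_z\psi(z)^2\le R^3T^{-2s}$. The same argument applies if $J$ is disjoint from $[T]$, and the last assertion of the lemma follows. ∎
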